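\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\d}{\mathrm d}

\title{Posterior concentration rates for Aalen counting processes\\ with arbitrary predictable exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a posterior contraction theorem for counting processes with intensity $Y_t\lambda(t)$ under a single condition on the predictable exposure $Y$: its mean is at most a multiple of $n$. The exposure may vanish, be unbounded and fail to concentrate. The loss is the Hellinger or the $L_1$ distance weighted by $\min(Y_t/n,1)$, and neither the mean condition nor the truncation of the weight can be dropped. The theorem of Donnet, Rivoirard, Rousseau and Scricciolo follows, without its moment condition or its sup-norm constraints and with a smaller remainder. For exposures lying between two deterministic envelopes we also give two-sided bounds on posterior probabilities, which need no entropy or prior mass condition and are attained to first order. Unbounded monotone intensities are treated as an application.
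\end{abstract}

\section{Introduction}

In survival analysis, in the study of Markov chains and in population dynamics, events occur at a rate which is the product of an unknown function $\lambda(t)$ and an observed exposure $Y_t$, typically the number of individuals at risk. This is the multiplicative intensity model of Aalen \cite{aalen}; see \cite{abgk} for its theory and uses. The exposure is random, depends on the past of the process, and is often small or zero on part of the observation window. Frequentist theory accommodates this through a Hellinger loss weighted by the exposure. This loss is used by van de Geer \cite{vdg} for maximum likelihood, by Baraud and Birg\'e \cite{bb} for histograms and by Sart \cite{sart} for $\rho$-estimators.

On the Bayesian side, rates for Poisson processes were obtained by Belitser, Serra and van Zanten \cite{bsz}. The reference result for general Aalen models is Theorem 2.1 of Donnet, Rivoirard, Rousseau and Scricciolo \cite{drrs} (we use the numbering of the arXiv version). It gives $L_1$ rates under conditions on the prior modelled on those of Ghosal, Ghosh and van der Vaart \cite{ggv} for densities. It requires the mean of $Y_t/n$ to be bounded above and away from zero, $Y_t/n$ to be uniformly close to that mean, and $Y$ to have fluctuations of order $\sqrt n$. It also places sup-norm constraints on the intensities near the truth, and uses a prior under which the mass and the shape of $\lambda$ are independent.

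Later work has dealt with particular models. Castillo and van der Pas \cite{cvdp} obtain Hellinger and sup-norm rates under right-censoring, on an interval where the probability of being at risk stays positive. Grant and Leslie \cite{gl} study Poisson processes observed through known deterministic filters. Random $L_1$ losses are used for Hawkes processes in \cite{drr}, and for Poisson processes driven by exogenous covariates in \cite{gkr,dg}. The general theorems of the last two papers rely on entropy or prior mass conditions in the sup-norm. We know of no general contraction theorem for Aalen models that allows a vanishing or non-concentrating exposure.

Theorem \ref{th:main} in Section \ref{sec:main} is such a result. Of the conditions on $Y$ just listed it keeps only the upper bound on the mean. It is non-asymptotic, covers both the $L_1$ and the Hellinger distance, involves no sup-norm, and does not require a product prior. It shows that conditions of the type used in \cite{ggv} suffice for all these exposures (Corollary \ref{cor:global}), and it contains the theorem of \cite{drrs} (Corollary \ref{cor:local}). Theorem \ref{th:comp} goes in the complementary direction. It restores two-sided bounds on $Y$, drops the entropy and prior mass conditions, and compares the posterior directly with Poisson and density posteriors. Section \ref{sec:priors} treats monotone intensities and shows where the two theorems cannot be improved. The main proofs are in Section \ref{sec:proofs}, and the supporting results are proved in Sections \ref{sec:aux} and \ref{sec:app}.

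Several tools are borrowed. Sums of square roots of prior masses come from Walker \cite{walker} and Walker, Lijoi and Pr\"unster \cite{wlp}. Our Hellinger argument uses the test function of Birg\'e \cite{birge} for Poisson processes, and our $L_1$ argument uses the sign of a difference of intensities, as in \cite{drrs}. We damp these test functions by a predictable factor, and this frees the numerator of the posterior from any hypothesis on $Y$. Theorem \ref{th:comp} rests on thinning and Poisson embedding \cite{ls,bm}.

\subsection{Set-up and notation}

Let $\Omega\subseteq[0,\infty)$ be a Borel set, not necessarily bounded. Integrals, suprema and infima in $t$ are over $\Omega$. Let $\F$ be the set of non-negative integrable functions on $\Omega$, and $\F_1$ the subset of probability densities. We write $\lambda=M_\lambda\bar\lambda$ with $M_\lambda=\int\lambda$ and $\bar\lambda\in\F_1$. The true intensity is $\lambda_0\in\F$, with mass $M_0>0$.

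On a filtered space $(\mathcal G_t)$ satisfying the usual conditions, we observe a non-negative predictable process $Y$ and a counting process $N$ on $\Omega$ with compensator $Y_t\lambda_0(t)\,\d t$. Both depend on an index $n$. We identify $N$ with its set of points, and $\P,\E$ refer to the true law. Unless stated otherwise we assume that
\begin{equation}\label{mean}
\sup_t\E[Y_t]\le m_2n .
\end{equation}

\subsubsection*{Aggregated observations}
For $n$ lifetimes subject to right-censoring or left-truncation, or $n$ copies of a finite Markov process, $Y_t\le n$ and \eqref{mean} holds. A lower bound $\E[Y_t]\ge m_1n$ fails when the censoring time is uniform on the whole window, or when a Markov process starts outside the state whose exits are counted.

\subsubsection*{Exposures that do not concentrate}
Condition \eqref{mean} holds for $Y_t=n\xi_t$ whenever $\xi$ is predictable with bounded mean. The factor $\xi$ may describe a common random environment, or a rule that opens and closes recruitment in view of the data. The condition also holds for a birth process with individual rate $\lambda_0$ whose initial size has mean $n$.

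\medskip
A prior $\pi$ is a probability on $\F$, for a $\sigma$-field making $(\lambda,t)\mapsto\lambda(t)$ measurable. The posterior is $\pi(A\mid N)=Z(A)/Z(\F)$, where
\begin{equation}\label{lik}
Z(A)=\int_AL(\lambda)\,\d\pi(\lambda),\qquad
L(\lambda)=\prod_{t\in N}\frac{\lambda(t)}{\lambda_0(t)}\,\exp\Big\{-\int(\lambda-\lambda_0)Y\Big\}.
\end{equation}
It is defined arbitrarily when $Z(\F)=0$.

For $\gamma\in\{1,1/2\}$ put
\[
d(\lambda,\lambda')=\Big(\int|\lambda^\gamma-\lambda'^\gamma|^{1/\gamma}\Big)^\gamma,\qquad
d_Y(\lambda,\lambda')=\Big(\int|\lambda^\gamma-\lambda'^\gamma|^{1/\gamma}\,\Big(\frac Yn\wedge1\Big)\Big)^\gamma .
\]
Thus $d$ is the $L_1$ distance for $\gamma=1$. For $\gamma=1/2$ it is the Hellinger distance, and we then write $h$ and $h_Y$. The $\epsilon$-packing number of a set $A$ is $D(\epsilon,A,d)$. Finally,
\[
\KL(\lambda_0;\lambda)=\int\Big(\lambda_0\log\frac{\lambda_0}\lambda-\lambda_0+\lambda\Big),\qquad
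E_j(\lambda_0;\lambda)=\int\lambda_0\Big|\log\frac{\lambda_0}{\lambda}\Big|^j .
\]
The symbol $\lesssim$ hides constants that do not depend on $n$.

\section{Posterior contraction rates under arbitrary exposure}\label{sec:main}

For $v_n>0$ and $k\ge2$ let
\[
B_{k,n}=\{\lambda\in\F:\ \KL(\lambda_0;\lambda)\le v_n^2,\ E_2(\lambda_0;\lambda)\le v_n^2,\ E_k(\lambda_0;\lambda)\le v_n^2\}.
\]
Set $\psi(r)=r^2$ if $d=h$, and $\psi(r)=r^2/(M_0+4r)$ if $d$ is the $L_1$ distance. The following theorem holds for each fixed $n$.

\begin{thm}\label{th:main}
Let $\pi$ be a prior on $\F$, and let $J>0$, $\zeta\ge0$ and $\kappa>K>0$. Suppose that there are countably many measurable sets $C_i$, each contained in a $d$-ball of radius $r_i>0$, such that
\begin{itemize}
\item[(i)] $r_i\le Jv_n\vee\zeta d(\lambda,\lambda_0)$ for every $i$ and every $\lambda\in C_i$;
\item[(ii)] $\displaystyle\pi\Big(\F\setminus\bigcup_iC_i\Big)^{1/2}+\sum_ie^{-n\psi(r_i)}\pi(C_i)^{1/2}\le e^{-\kappa nv_n^2}\,\pi(B_{k,n})^{1/2}$.
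\end{itemize}
Let $U_n=\{\lambda:\ d_Y(\lambda,\lambda_0)>12\,(Jv_n\vee\zeta d(\lambda,\lambda_0))\}$. Then, under \eqref{mean},
\begin{equation}\label{main1}
\E[\pi(U_n\mid N)]\le e^{-(\kappa-K)nv_n^2}+\frac2K\sup_t\E\Big(\frac{Y_t}n-K\Big)_++\frac{4m_2}{K^2nv_n^2},
\end{equation}
and the middle term is at most $2m_2/K$. Moreover, with $c_k=k^k+e^{k^2}$,
\begin{equation}\label{main2}
\E\big[\one_{\{\sup Y\le Kn\}}\,\pi(U_n\mid N)\big]\le e^{-(\kappa-K)nv_n^2}+c_k(Knv_n^2)^{1-k}.
\end{equation}
\end{thm}

The case $\zeta=0$ corresponds to the three global conditions familiar from density estimation.

\begin{cor}\label{cor:global}
Let $v_n\to0$ with $nv_n^2\ge1$. The prior and $\lambda_0$ may depend on $n$, provided $M_0$ stays bounded. Assume that $\pi(B_{2,n})\ge e^{-cnv_n^2}$ for some $c$ and all large $n$. Assume also that for every $c'$ there are a constant $C$ and measurable sets $\F_n\subseteq\F$ such that, for large $n$,
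\[
\pi(\F_n^c)\le e^{-c'nv_n^2},\qquad\log D(Cv_n,\F_n,d)\le Cnv_n^2 .
\]
Then, for every $J_n\to\infty$ and uniformly over all exposures satisfying \eqref{mean},
\[
\E[\pi(\lambda:\ d_Y(\lambda,\lambda_0)>J_nv_n\mid N)]\to0 .
\]
If $nv_n^2\to\infty$ and $\sup_t\E(Y_t/n-K)_+\to0$ for some $K$, then $J_n$ can be replaced by a large constant.
\end{cor}

The case $\zeta>0$ corresponds to the local conditions used in \cite{drrs}. Define
\begin{align*}
\bar B_{k,n}&=\{f\in\F_1:\ \KL(\bar\lambda_0;f)\le2v_n^2,\ E_2(\bar\lambda_0;f)\le v_n^2,\ E_k(\bar\lambda_0;f)\le v_n^2\},\\
\bar S_{n,j}&=\{f\in\F_1:\ d(f,\bar\lambda_0)\le2(j+1)v_n/M_0^\gamma\}.
\end{align*}
By a \emph{product prior} we mean one under which $\bar\lambda\sim\pi_1$ and $M_\lambda\sim\pi_M$ are independent, and $\pi_M$ has a fixed density that is positive and continuous at $M_0$.

\begin{cor}\label{cor:local}
Let $\pi$ be a product prior, $K>0$, $v_n\to0$ and $nv_n^2\ge\log n$. Assume that there are measurable sets $\F_n\subseteq\F_1$ such that
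\begin{itemize}
\item[(i)] $\pi_1(\F_n^c)\le e^{-(6KM_0+2)nv_n^2}\pi_1(\bar B_{k,n})$ for large $n$;
\item[(ii)] for all $\xi,\delta>0$ there is $J_0$ such that, for large $n$ and all $j\ge J_0$,
\[
\pi_1(\bar S_{n,j})\le e^{\delta(j+1)^2nv_n^2}\pi_1(\bar B_{k,n}),\qquad
\log D(\xi jv_n,\bar S_{n,j}\cap\F_n,d)\le\delta(j+1)^2nv_n^2 .
\]
\end{itemize}
Then for all $\zeta,a>0$ there is $J_1$ such that
\begin{align}
\E\big[\one_{\{\sup Y\le Kn\}}\,\pi(\lambda:\ d_Y(\lambda,\lambda_0)>J_1v_n\vee\zeta d(\lambda,\lambda_0)\mid N)\big]&=O((nv_n^2)^{1-k}),\label{loc1}\\
\E\big[\one_{\{an\le\inf Y\le\sup Y\le Kn\}}\,\pi(\lambda:\ d(\lambda,\lambda_0)>J_1v_n\mid N)\big]&=O((nv_n^2)^{1-k}).\label{loc2}
\end{align}
\end{cor}

\begin{rmk}
Corollary \ref{cor:local} with $\gamma=1$ contains Theorem 2.1 of \cite{drrs}. That theorem assumes $m_1n\le\E[Y_t]\le m_2n$ and works on an event $\Gamma_n$, of probability tending to one, on which $(1-\alpha)m_1n\le Y\le2m_2n$ for some $\alpha<1$. Take $a=(1-\alpha)m_1$ and $K=2m_2$.

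The neighbourhood of $\bar\lambda_0$ used there is a subset of $\bar B_{k,n}$. This follows from H\"older's inequality and the bound $\KL(\bar\lambda_0;f)\le2h^2(\bar\lambda_0,f)(1+\log\|\bar\lambda_0/f\|_\infty)$ of \cite[Lemma 8.2]{ggv}. So condition (ii) there implies ours. The exponent in condition (i) there is $\kappa_0+2$, and the definition of $\kappa_0$ gives
\[
\kappa_0\ge8m_2^2M_0/m_1+4m_2^3M_0/m_1^2\ge12m_2M_0=6KM_0 .
\]
Hence \eqref{loc2} applies. The proof in \cite{drrs} bounds the expected posterior mass on $\Gamma_n$ by $O((nv_n^2)^{-k/2})$, and \eqref{loc2} is smaller for every $k>2$. In both results $\P(\Gamma_n^c)$ must be added to remove the indicator. We have not used the moment condition $\E[(\int(Y-\E Y)^2)^k]\lesssim n^k$, nor the bounds on $\|f\|_\infty$ and $\|\bar\lambda_0/f\|_\infty$ imposed there.
\end{rmk}

\begin{rmk}
A lower bound on $Y$ serves only to replace $d_Y$ by a deterministic distance, and it need not be constant in $t$. Under i.i.d.\ right-censoring, let $S(t)$ be the probability of being at risk at time $t$. Then $Y_t/(nS(t))$ is a martingale with mean one and variance at most $1/(nS(t))$. By Kolmogorov's inequality, with probability at least $1-4/\ell$, the distance $d_Y$ dominates the distance with weight $\frac12S\one_{\{nS\ge\ell\}}$, whatever the censoring law.
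\end{rmk}

When $Y$ has deterministic envelopes, the conditions on the prior can be removed instead. Let $0\le y_-\le y_+$ be bounded Borel functions and $\Gamma=\{y_-\le Y\le y_+\text{ on }\Omega\}$. For a Poisson process $N^\pm$ with intensity $y_\pm\lambda_0$, define $L^\pm$, $Z^\pm$ and $\pi(\cdot\mid N^\pm)$ by \eqref{lik} with exposure $y_\pm$. For i.i.d.\ variables $X_i$ with density $\bar\lambda_0$, put
\[
Q_m(A)=\int_A\prod_{i\le m}\frac{f(X_i)}{\bar\lambda_0(X_i)}\,\d\pi_1(f),\qquad\pi_1(A\mid X^m)=\frac{Q_m(A)}{Q_m(\F_1)} .
\]

\begin{thm}\label{th:comp}
Let $\pi$ be any prior such that $Z^+(\F)>0$ almost surely.
\begin{itemize}
\item[(a)] The processes $N^-\subseteq N^+$ can be constructed on an extension of the probability space so that the following holds, with $R=\log\{Z^-(\F)/Z^+(\F)\}$. For every measurable $A\subseteq\F$ and every $z>0$, on $\Gamma$ and outside an event of probability at most $4e^{-z}$,
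\begin{equation}\label{comp}
e^{-R-2z}\,\pi(A\mid N^+)\le\pi(A\mid N)\le e^{R+2z}\,\pi(A\mid N^-).
\end{equation}
\item[(b)] Suppose that $\pi$ is a product prior, $y_-=an$, $y_+=bn$ and $\P(\Gamma)\to1$. Let $0<a'<a\le b<b'$, $n_-=\lfloor a'M_0n\rfloor$, $n_+=\lceil b'M_0n\rceil$ and $R_n=\log\{Q_{n_-}(\F_1)/Q_{n_+}(\F_1)\}$. The $X_i$ can be coupled with $N$ so that, for all measurable $A_n\subseteq\F_1$,
\[
\log\pi_1(A_n\mid X^{n_+})-R_n-O_\P(1)\le\log\pi(\bar\lambda\in A_n\mid N)\le\log\pi_1(A_n\mid X^{n_-})+R_n+O_\P(1).
\]
\end{itemize}
\end{thm}

The variable $R_n$ belongs to the density model. It is the logarithmic regret of the Bayes predictive densities between the sample sizes $n_-$ and $n_+$. Suppose that $\pi_1(\bar B_{2,n})\ge e^{-cnv_n^2}$ and $nv_n^2\to\infty$. With probability tending to one, $\log Q_{n_-}(\F_1)\le nv_n^2$ by Markov's inequality, and $\log Q_{n_+}(\F_1)\ge-(c+2b'M_0+1)nv_n^2$ by the inequalities of Jensen and Chebyshev. A posterior bound $e^{-Cnv_n^2}$ then passes from $X^{n_-}$ to $N$, and from $N$ to $X^{n_+}$, with $C$ reduced by at most $c+2b'M_0+3$. This holds for any loss and however the bound was proved. The special role of exponential bounds goes back to Barron \cite{barron}, who characterised them through tests in the i.i.d.\ model.

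\section{Illustrations with particular priors}\label{sec:priors}

\subsection{Unbounded monotone intensity functions}

Let $\Omega=(0,1]$ and $u_\theta=\theta^{-1}\one_{(0,\theta]}$. Consider the product prior under which $\bar\lambda=\int u_\theta\,\d P(\theta)$, with $P$ a Dirichlet process of base measure $\alpha G$. We assume that $G$ has a density $g$ with $\theta^{a_1}\lesssim g(\theta)\lesssim1$ on $(0,1]$ for some $a_1\ge0$, and that $\pi_M$ has an exponential moment. Such mixtures were studied for densities in \cite{salomond}. The $L_1$ rate $(\log n/n)^{1/3}$ is obtained in \cite{drrs} for bounded $\lambda_0$, under the conditions on $Y$ recalled in the introduction.

\begin{cor}\label{cor:mono}
Assume \eqref{mean}, and let $\lambda_0$ be non-increasing with $\int\lambda_0^p<\infty$ for some $p>1$. Then, for every $J_n\to\infty$,
\[
\E\big[\pi\big(\lambda:\ h_Y(\lambda,\lambda_0)>J_n(\log n/n)^{1/3}\mid N\big)\big]\to0 .
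\]
If $Y\le Kn$ for some $K$, then $J_n$ can be replaced by a large constant.
\end{cor}

This covers, for example, every decreasing Weibull hazard under any independent censoring.

\subsection{Priors showing the limits of the theorems}

In this subsection $\Omega=[0,1)$, $\lambda_0=1$, $d$ is the $L_1$ distance and $v_n=n^{-1/3}$. Limits of posterior probabilities are in probability. The three parts of the first proposition show that condition \eqref{mean}, the truncation in $d_Y$ and the term $\zeta d(\lambda,\lambda_0)$ are all needed. The priors in it depend on $n$.

\begin{prop}\label{prop:limits}
\begin{itemize}
\item[(a)] Let $K_n\to\infty$ with $K_nv_n^2\to0$. There are priors satisfying the conditions of Corollary \ref{cor:global} and exposures $n\le Y\le K_nn$ such that $\pi(d_Y(\lambda,\lambda_0)\ge\sqrt{K_n}\,v_n/4\mid N)\to1$.
\item[(b)] There are priors satisfying the conditions of Corollary \ref{cor:global} with rate $2v_n$ and exposures with $\E[Y_t]=n$ such that $\pi(n^{-1}\int|\lambda-\lambda_0|Y=1/2\mid N)\to1$.
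\item[(c)] Let $v_n\le\epsilon_n\to0$. There are exposures $Y\le n$ and priors such that $\pi(d_Y(\lambda,\lambda_0)=\epsilon_n/2\mid N)\to1$, although for all $\zeta,\kappa>0$ the conditions of Theorem \ref{th:main} hold for some $J$ and all large $n$.
\end{itemize}
\end{prop}

The next proposition concerns Theorem \ref{th:comp}. As in the example of Barron, Schervish and Wasserman \cite{bsw}, its prior mixes a smooth component with an oscillating one.

\begin{prop}\label{prop:sharp}
For each $\beta>3$ there are a product prior, not depending on $n$, and a set $A\subseteq\{\lambda:\|\bar\lambda-\bar\lambda_0\|_1=1/2\}$ with the following properties. If $Y=\sigma_1n$ on $[0,1/2)$ and $Y=\sigma_2n$ on $[1/2,1)$, with $\sigma_1,\sigma_2>0$, then
\[
\log\frac{\pi(A\mid N)}{1-\pi(A\mid N)}=\big(3\sigma_1^{1/3}-\beta\sigma_2^{1/3}+o_\P(1)\big)n^{1/3}.
\]
If $y_-=n$ and $y_+=\sigma n$ with $\sigma>1$, then $R=(3\sigma^{1/3}-3+o_\P(1))n^{1/3}$.
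\end{prop}

Up to a factor $\exp\{o_\P(n^{1/3})\}$, the lower bound in \eqref{comp} is therefore attained at $(\sigma_1,\sigma_2)=(1,\sigma)$. The upper bound is attained at $(\sigma,1)$ when $\beta\ge3\sigma^{1/3}$. So the coefficient of $R$ cannot be lowered on either side. When $3<\beta<3\sigma^{1/3}$, the posterior mass of $A$ tends to zero for every constant exposure but tends to one at $(\sigma,1)$, and $\sigma$ may be arbitrarily close to one.

\section{Proofs}\label{sec:proofs}

We write $x=nv_n^2$. The proofs rely on three propositions, established in Section \ref{sec:aux}. The first bounds the denominator of the posterior.

\begin{prop}\label{prop:den}
Let $G_K=\{Z(\F)<e^{-2Kx}\pi(B_{k,n})\}$. Then
\[
\P(G_K)\le\frac2K\sup_t\E\Big(\frac{Y_t}n-K\Big)_++\frac{4m_2}{K^2x},\qquad
\P(G_K,\ \sup Y\le Kn)\le c_k(Kx)^{1-k}.
\]
\end{prop}

The second takes the place of tests. Its bound does not involve the law of $Y$.

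\begin{prop}\label{prop:num}
If the measurable set $C$ lies in a $d$-ball of radius $r$, then
\[
\E\big[Z(\{\lambda\in C:\ d_Y(\lambda,\lambda_0)\ge12r\})^{1/2}\big]\le e^{-n\psi(r)}\pi(C)^{1/2}.
\]
Also, $\E[Z(A)]\le\pi(A)$ for every measurable $A$.
\end{prop}

The third provides the coupling for Theorem \ref{th:comp}.

\begin{prop}\label{prop:couple}
On an extension of the probability space there are $N^-\subseteq N^+$ such that $N^-$ and $N^+\setminus N^-$ are independent Poisson processes with intensities $y_-\lambda_0$ and $(y_+-y_-)\lambda_0$, and such that, for every measurable $A$,
\[
\E[\one_\Gamma Z(A)\mid N^-]\le Z^-(A),\qquad\E[\one_\Gamma Z^+(A)\mid\mathcal G_\infty]\le Z(A).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{th:main}]
Condition (ii) forces $\pi(B_{k,n})>0$. By (i), $d_Y(\lambda,\lambda_0)\ge12r_i$ on $U_n\cap C_i$. Subadditivity of the square root, Proposition \ref{prop:num} and (ii) give
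\[
\E[Z(U_n)^{1/2}]\le\E\Big[Z\Big(\F\setminus\bigcup_iC_i\Big)^{1/2}\Big]+\sum_i\E[Z(U_n\cap C_i)^{1/2}]\le e^{-\kappa x}\pi(B_{k,n})^{1/2}.
\]
Outside $G_K$ we have $\pi(U_n\mid N)\le\pi(U_n\mid N)^{1/2}\le e^{Kx}\{Z(U_n)/\pi(B_{k,n})\}^{1/2}$. Hence $\E[\one_{G_K^c}\pi(U_n\mid N)]\le e^{-(\kappa-K)x}$, and Proposition \ref{prop:den} yields \eqref{main1} and \eqref{main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Fix $K$, and take $\kappa=2K$, $\zeta=0$, $k=2$ and $c'=c+4K+2$. For $J\ge C$, the set $\F_n$ is covered by at most $e^{Cx}$ balls of radius $Jv_n$. Since $v_n\to0$, we can fix $J$ so that $n\psi(Jv_n)\ge(C+c'/2)x$ for large $n$. The left side of condition (ii) of the theorem is then at most $2e^{-c'x/2}\le e^{-2Kx}\pi(B_{2,n})^{1/2}$. By \eqref{main1}, for large $n$,
\[
\E[\pi(d_Y(\lambda,\lambda_0)>12Jv_n\mid N)]\le e^{-K}+2m_2/K+4m_2/K^2 .
\]
As $K$ is arbitrary, the first claim follows. Under the additional assumptions, all three terms of \eqref{main1} tend to zero for a fixed $K$.
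\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
We apply Theorem \ref{th:main} with $\tilde v_n=(3M_0)^{1/2}v_n$ in place of $v_n$. Call the corresponding neighbourhood $\tilde B$, and put $p_n=\pi_1(\bar B_{k,n})$. Throughout, $n$ is large.

Let $\bar\lambda\in\bar B_{k,n}$ and suppose that $y=\log(M_\lambda/M_0)$ satisfies $|y|\le v_n/k$. Then
\[
\KL(\lambda_0;\lambda)=M_0\{\KL(\bar\lambda_0;\bar\lambda)+e^y-1-y\}\le\tilde v_n^2 .
\]
For $j\in\{2,k\}$, Minkowski's inequality gives $E_j(\lambda_0;\lambda)\le M_0(v_n^{2/j}+v_n/k)^j\le eM_0v_n^2\le\tilde v_n^2$. So $\pi(\tilde B)\gtrsim v_np_n$. Since $x\ge\log n$, it follows that $\pi(\tilde B)\ge e^{-x/2}p_n$.

We now build the covering. Put $\rho=M_\lambda^\gamma$ and $\rho_0=M_0^\gamma$. The function $\bar\lambda^\gamma$ has norm one in $L_{1/\gamma}$, so the triangle inequality gives
\[
|\rho-\rho_0|\le d(\lambda,\lambda_0),\qquad\rho_0\,d(\bar\lambda,\bar\lambda_0)\le2d(\lambda,\lambda_0),\qquad
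d(\lambda,\lambda')\le\rho\,d(\bar\lambda,\bar\lambda')+|\rho-\rho'| .
\]
Fix $\zeta\in(0,1]$ and set $\xi=\zeta/(6\rho_0)$, $c=\zeta^2\min\{1,1/(5M_0)\}$ and $\delta=c/8$. Let $J\ge J_0$ be a positive integer. For $j\ge J$ define
\[
S_j=\{\lambda:\ \bar\lambda\in\F_n,\ jv_n<d(\lambda,\lambda_0)\le(j+1)v_n\},\qquad j'=j\wedge\lfloor\rho_0/v_n\rfloor\ge J .
\]
We have $\bar S_{n,j}=\bar S_{n,j'}$, because both equal $\F_1$ when $j'<j$. On $S_j$, therefore, $\bar\lambda\in\bar S_{n,j'}\cap\F_n$ and $|\rho-\rho_0|\le2jv_n$.

Approximate $\bar\lambda$ within $\xi j'v_n$ and $\rho$ within $\zeta jv_n/2$. Since $(\rho_0+2jv_n)\xi j'v_n\le\zeta jv_n/2$, this partitions $S_j$ into at most $(5/\zeta)e^{\delta(j'+1)^2x}$ sets, each within a ball of radius $\zeta jv_n$. Their total prior mass is at most $e^{\delta(j'+1)^2x}p_n$. Moreover $n\psi(\zeta jv_n)\ge cjj'x$. This is clear for $d=h$, and for $\gamma=1$ it follows from $j/(M_0+4jv_n)\ge j'/(5M_0)$. By the Cauchy--Schwarz inequality, $S_j$ contributes to the sum in condition (ii) of the theorem at most
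\[
(5/\zeta)^{1/2}e^{\delta(j'+1)^2x-cjj'x}p_n^{1/2}\le(5/\zeta)^{1/2}e^{-cjx/2}p_n^{1/2}.
\]
Add the ball $\{d(\lambda,\lambda_0)\le Jv_n\}$. Its mass is at most $\pi_1(\bar S_{n,J})$, so it contributes at most $e^{-cJx/2}p_n^{1/2}$. The uncovered set has mass at most $\pi_1(\F_n^c)$. For $J$ large, the left side of (ii) is thus at most
\[
2e^{-(3KM_0+1)x}p_n^{1/2}\le e^{-Kn\tilde v_n^2-x/2}\,\pi(\tilde B)^{1/2}.
\]
So \eqref{main2} applies with $\kappa=K+1/(6M_0)$. As $\zeta$ can be taken arbitrarily small, this proves \eqref{loc1}.

Finally, if $\inf Y\ge an$ then $d_Y\ge(a\wedge1)^\gamma d$. Thus \eqref{loc2} follows from \eqref{loc1} with $\zeta<(a\wedge1)^\gamma$, after enlarging $J_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
By Proposition \ref{prop:couple} and the conditional Markov inequality,
\begin{equation}\label{sandwich}
e^{-z}Z^+(A)\le Z(A)\le e^zZ^-(A)
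\end{equation}
on $\Gamma$, outside an event of probability at most $2e^{-z}$. Applying this to $A$ and to $\F$ and dividing gives (a).

For (b), let $\nu_\pm$ be the number of points of $N^\pm$. List the points of $N^-$ in random order, then those of $N^+\setminus N^-$ in random order, and continue with independent draws from $\bar\lambda_0$. The resulting sequence $(X_i)$ is i.i.d.\ with density $\bar\lambda_0$ and independent of $(\nu_-,\nu_+)$. We have $Z^\pm(\bar\lambda\in A)=W_{y_\pm}Q_{\nu_\pm}(A)$, where, for a Poisson count $\nu$ with mean $sM_0$,
\[
W_s=\int(M/M_0)^\nu e^{-s(M-M_0)}\,\d\pi_M(M).
\]
Put $y=(M/M_0)^{1/2}-1$, $w=(sM_0)^{1/2}y$ and $\eta=(\nu-sM_0)/(sM_0)^{1/2}=O_\P(1)$. The logarithm of the integrand equals $2\eta w-w^2-2\nu\{y-\log(1+y)\}$. It is at most $2\eta^2-w^2/2$. For $|w|\le1$ and large $s$ it is at least $-2|\eta|-1-2\nu/(sM_0)$. Also $\pi_M(|w|\le1)\gtrsim s^{-1/2}$, and $\pi_M(|w|\le t)\lesssim ts^{-1/2}$ for all $t>0$. Hence
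\begin{equation}\label{W}
\log W_s=-\tfrac12\log s+O_\P(1).
\end{equation}

With probability tending to one, $n_-\le\nu_-\le\nu_+\le n_+$. Given these counts, $(Q_m(A))_m$ is a non-negative supermartingale. So each of the inequalities $Q_{\nu_-}(A)\le e^zQ_{n_-}(A)$ and $Q_{n_+}(A)\le e^zQ_{\nu_+}(A)$ fails with conditional probability at most $e^{-z}$. Together with \eqref{sandwich} and \eqref{W}, this gives
\[
\log Q_{n_+}(A_n)-O_\P(1)\le\log Z(\bar\lambda\in A_n)+\tfrac12\log n\le\log Q_{n_-}(A_n)+O_\P(1).
\]
The same holds with $\F_1$ in place of $A_n$, and (b) follows by subtraction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
Let $\epsilon=(\log n/n)^{1/3}$, so that $n\epsilon^2=\epsilon^{-1}\log n$. Put $f_0=\bar\lambda_0$, and extend all functions by zero beyond $1$. By the stick-breaking representation \cite{seth}, $\bar\lambda=\sum_iw_iu_{\vartheta_i}$. Here the $\vartheta_i$ are i.i.d.\ with law $G$, and $w_i=V_i\prod_{j<i}(1-V_j)$ for an independent i.i.d.\ sequence $V_i\sim\mathrm{Beta}(1,\alpha)$.

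\emph{Truncation.} As in \cite{salomond,drrs}, we first discard a set unlikely to contain data. Let $\tau=n^{-\lceil2p/(p-1)\rceil}$, so that $\int_0^{2\tau}f_0\lesssim n^{-2}$ by H\"older's inequality. Let $\Omega'=\{t:f_0(t+2\tau)\ge f_0(t)/2\}$. Then
\[
\int_{\Omega\setminus\Omega'}f_0\le2\int\{f_0(t)-f_0(t+2\tau)\}\,\d t\lesssim n^{-2}.
\]
The process $N\cap\Omega'$ follows the Aalen model with exposure $Y$ and intensity $\lambda_{0n}=\lambda_0\one_{\Omega'}$. By \eqref{mean} it equals $N$ with probability $1-O(1/n)$, and $h(\lambda_{0n},\lambda_0)\lesssim1/n$. It suffices to check the conditions of Corollary \ref{cor:global} for $\lambda_{0n}$, with $v_n$ a multiple of $\epsilon$.

\emph{Prior mass.} The step function $\phi(t)=f_0(\tau\lceil t/\tau\rceil)$ satisfies $f_0(t+\tau)\le\phi(t)\le f_0(t)\wedge\tau^{-1}$. Hence $h^2(\phi,f_0)\le\|\phi-f_0\|_1\lesssim n^{-2}$. Define levels $z_0=0$ and $z_{i+1}=z_i+\epsilon(1+z_i)^p$. At most $1+2^{l(1-p)}/\epsilon$ of the numbers $1+z_i$ lie in $[2^l,2^{l+1})$, so there are $O(1/\epsilon)$ levels below $\tau^{-1/2}$.

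On $(0,1]$, set $\phi^*=z_{i+1}^2$ where $z_i\le\sqrt\phi<z_{i+1}$. Then $0\le\sqrt{\phi^*}-\sqrt\phi\le\epsilon(1+\sqrt{f_0})^p$, and so $h(\phi^*,f_0)\lesssim\epsilon$. The density $f^*=\phi^*/\int\phi^*$ therefore satisfies $h(f^*,f_0)\lesssim\epsilon$, and $f^*\ge\phi/2$ for large $n$. It is a mixture $\sum_{i\le m}w_i^*u_{\theta_i}$ with $m\lesssim1/\epsilon$ and $\theta_i\in[\tau,1]$.

Consider the prior event on which $|M_\lambda-M_0|\le\epsilon$ and, for all $i\le m$,
\[
\theta_i-\tau^2<\vartheta_i\le\theta_i,\qquad0\le w_i-(1-\epsilon^2)w_i^*\le\epsilon^2/(2m).
\]
The density of $(w_1,\dots,w_m)$ is at least $\alpha^m(1-\sum_{i\le m}w_i)^{\alpha-1}$, which is at least $\alpha^m(\epsilon^2/2)^\alpha$ on this box. Each condition on $\vartheta_i$ has probability $\gtrsim\tau^{a_1+2}$. The event thus has probability at least $e^{-Cm\log n}\ge e^{-C'n\epsilon^2}$.

On this event, both $\bar\lambda$ and $f^*$ dominate $(1-\epsilon^2)f^*(\cdot+\tau^2)$. This function has integral at least $(1-\epsilon^2)(1-\tau)$, so $\|\bar\lambda-f^*\|_1\lesssim\epsilon^2$ and $h(\lambda,\lambda_{0n})\lesssim\epsilon$. It is also at least $f_0(\cdot+2\tau)/4$, so $\lambda_{0n}\le16\lambda$. On $[0,16]$, both $y\log y-y+1$ and $y\log^2y$ are bounded by a multiple of $(\sqrt y-1)^2$. Hence $\KL(\lambda_{0n};\lambda)$ and $E_2(\lambda_{0n};\lambda)$ are $O(\epsilon^2)$, as required.

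\emph{Entropy.} We use a stick-breaking sieve, as in \cite{stg}. For a constant $C$, let $\bar m=\lceil C/\epsilon\rceil$. Consider the event
\[
M_\lambda\le n,\qquad\min_{i\le\bar m}\vartheta_i\ge e^{-n},\qquad\sum_{i>\bar m}w_i\le n^{-3}.
\]
The first two conditions fail with probability exponentially small in $n$. The variable $-\log\sum_{i>\bar m}w_i$ is gamma with shape $\bar m$ and rate $\alpha$. So for large $n$ the third fails with probability at most $(3\alpha\log n)^{\bar m}/\bar m!\le n^{-\bar m/4}\le e^{-Cn\epsilon^2/4}$.

On the event, drop the terms $i>\bar m$ and round $M_\lambda w_i$ and $\log\vartheta_i$ to multiples of $n^{-3}$. Since $\|u_\theta-u_{\theta'}\|_1\le2|\log(\theta/\theta')|$, this moves $\lambda$ by at most $4n^{-2}$ in $L_1$. Thus $\lambda$ lies in a union $\F_n$ of $(n^4+1)^{2\bar m}=e^{O(n\epsilon^2)}$ Hellinger balls of radius $2/n$. As $C$ is arbitrary, the proof is complete.
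\end{proof}

\section{Auxiliary results}\label{sec:aux}

Here we prove Propositions \ref{prop:den}--\ref{prop:couple}, using two lemmas whose proofs are in Section \ref{sec:app}. For a predictable $H\ge0$ with $\int(1+H)\lambda_0Y<\infty$ almost surely, let
\[
\cE(H)=\prod_{t\in N}H_t\,\exp\Big\{-\int(H-1)\lambda_0Y\Big\}.
\]
Put $q_\lambda=(\lambda/\lambda_0)\one_{\{\lambda_0>0\}}$, so that $q_\lambda\lambda_0\le\lambda$.

\begin{lem}\label{lem:exp}
Let $N^1,N^2$ be counting processes on one filtered space, without common points, with compensators $Y^i\lambda_0\,\d t$. For $H^1,H^2$ as above, their exponentials satisfy $\E[\cE^1(H^1)\cE^2(H^2)]\le1$. Equality holds if each $|H^i-1|\lambda_0Y^i$ is bounded by a deterministic integrable function. In particular $\E[\cE(H)]\le1$.
\end{lem}

\begin{lem}\label{lem:point}
Let $s_0,s_1,s\ge0$ and $g=(s_0+2s_1)/(2s_0+s_1)$, with $g=1$ if $s_0=s_1=0$. Then $1/2\le g\le2$ and
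\[
(g-1)s_0^2+(1/g-1)s^2\le-\tfrac14(s-s_0)^2+2(s-s_1)^2 .
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:den}]
We may assume $\pi(B_{k,n})>0$. Let $\ell(t)$ and $\varphi(t)$ be the averages, under $\pi(\cdot\mid B_{k,n})$, of $\one_{\{\lambda_0>0\}}\log(\lambda_0/\lambda)$ and of $\lambda_0\log(\lambda_0/\lambda)-\lambda_0+\lambda$. Then $\varphi\ge0$, $\int\varphi\le v_n^2$, and $\int|\ell|^j\lambda_0\le v_n^2$ for $j\in\{2,k\}$. Jensen's inequality and Fubini's theorem give
\[
\log\frac{Z(\F)}{\pi(B_{k,n})}\ge-\int\varphi Y-\mathcal M,\qquad\mathcal M=\int\ell\,(\d N-\lambda_0Y\,\d t).
\]
Now $\int\varphi Y\le Kx+n\int\varphi\,(Y/n-K)_+$. On $G_K$, either the last term or $\mathcal M$ exceeds $Kx/2$. The last term has mean at most $x\sup_t\E(Y_t/n-K)_+$, and $\E[\mathcal M^2]=\int\ell^2\lambda_0\E[Y]\le m_2x$. The inequalities of Markov and Chebyshev give the first bound.

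For the second, replace $\d N$ and $Y$ by $\one_{\{Y\le Kn\}}\d N$ and $Y\one_{\{Y\le Kn\}}$. This changes nothing on $\{\sup Y\le Kn\}$. With $z=Kx$ we now have $\int\varphi Y\le z$, so it is enough to bound $\P(\mathcal M>z)$. We may assume $z>1$.

We truncate in the manner of Fuk and Nagaev \cite{fn}, at the level $\tau=z/k$. The expected number of points in $\{\ell>\tau\}$ is at most $z/\tau^k=k^kz^{1-k}$. If there are none, then $\mathcal M\le\tilde{\mathcal M}$, where $\tilde{\mathcal M}$ is the same integral with $\tilde\ell=\ell\one_{\{\ell\le\tau\}}$. Let $\theta=\tau^{-1}\log z$. Since $(e^y-1-y)/y^2$ is increasing,
\[
\int(e^{\theta\tilde\ell}-1-\theta\tilde\ell)\lambda_0Y\le\frac{e^{\theta\tau}}{\tau^2}\int\tilde\ell^2\lambda_0Y\le\frac{z^2}{\tau^2}=k^2 .
\]
Lemma \ref{lem:exp} with $H=e^{\theta\tilde\ell}$ gives $\E[e^{\theta\tilde{\mathcal M}}]\le e^{k^2}$. Hence $\P(\tilde{\mathcal M}>z)\le e^{k^2}z^{-k}$, and the second bound follows.
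\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:num}]
For $\lambda\in\F$ and $y>0$ let $F_t(y)=(y-1)\lambda_0(t)+(1/y-1)\lambda(t)$. For any predictable $H$ with values in $[1/2,2]$, the definitions give
\begin{equation}\label{factor}
\begin{split}
L(\lambda)&=\cE(H)\,\cE(q_\lambda/H)\exp\int\{(H-1)\lambda_0+q_\lambda\lambda_0/H-\lambda\}Y\\
&\le\cE(H)\,\cE(q_\lambda/H)\exp\int F_t(H_t)Y_t\,\d t .
\end{split}
\end{equation}
Taking $H=1$ shows that $\E[L(\lambda)]\le1$, which is the last assertion.

Let $\lambda_1$ be the centre of the ball. We shall choose a deterministic function $g$ with values in $[1/2,2]$, depending only on $\lambda_0$, $\lambda_1$ and $r$, and take
\[
H_t=1+(g(t)-1)\,(1\wedge n/Y_t).
\]
The function $F_t$ is convex and $F_t(1)=0$. Therefore $F_t(H_t)Y_t\le nF_t(g(t))w_t$, where $w_t=(Y_t/n)\wedge1$. We claim that $g$ can be chosen so that, for every path of $Y$,
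\begin{equation}\label{claim}
\int F_t(g(t))w_t\,\d t\le-2\psi(r)\qquad\text{whenever }\lambda\in C\text{ and }d_Y(\lambda,\lambda_0)\ge12r .
\end{equation}

If $d=h$, take $g$ from Lemma \ref{lem:point} with $s_i=\sqrt{\lambda_i}$. As $w\le1$, the integral is at most $-\frac14h_Y^2(\lambda,\lambda_0)+2r^2\le-2r^2$.

If $d$ is the $L_1$ distance, take $g=1+\tau\sigma$, with $\sigma=\operatorname{sign}(\lambda_1-\lambda_0)$ and $\tau=r/(M_0+4r)\le1/4$. We have $1/g-1\le-\tau\sigma+2\tau^2$ and $\sigma(\lambda-\lambda_0)\ge|\lambda-\lambda_0|-2|\lambda-\lambda_1|$. Hence
\[
F(g)\le-\tau\sigma(\lambda-\lambda_0)+2\tau^2\lambda\le-\frac\tau2|\lambda-\lambda_0|+2\tau|\lambda-\lambda_1|+2\tau^2\lambda_0 .
\]
The integral in \eqref{claim} is then at most $-6\tau r+2\tau r+2\tau^2M_0\le-2\tau r=-2\psi(r)$. This proves the claim.

The process $H$ does not depend on $\lambda$, so \eqref{factor} and \eqref{claim} give
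\[
Z(\{\lambda\in C:\ d_Y(\lambda,\lambda_0)\ge12r\})\le e^{-2n\psi(r)}\,\cE(H)\int_C\cE(q_\lambda/H)\,\d\pi(\lambda).
\]
By Lemma \ref{lem:exp}, the last two factors have means at most $1$ and $\pi(C)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:couple}]
Attach to the points $T_i$ of $N$ independent marks $V_i$, uniform on $(0,1)$. Let $\Pi$ be a Poisson measure on $\Omega\times(0,\infty)$ with mean $\lambda_0(t)\,\d t\,\d u$. The marks, $\Pi$ and $\mathcal G_\infty$ are mutually independent. Enlarge the filtration by revealing each mark and each point of $\Pi$ when it occurs. The marked process then has compensator $Y_t\lambda_0(t)\,\d t\,\d v$, and the compensator of $\Pi$ is its mean. Define
\[
N^\pm=\{T_i:\ V_iY_{T_i}\le y_\pm(T_i)\}\cup\{t:\ (t,u)\in\Pi\text{ for some }u\in(Y_t,y_\pm(t)]\}.
\]
The intensity of $N^\pm$ is $\{Y\wedge y_\pm+(y_\pm-Y)_+\}\lambda_0=y_\pm\lambda_0$. Apply the equality case of Lemma \ref{lem:exp} to $N^-$ and $N^+\setminus N^-$, with $H^i=e^{-\phi_i}$ and deterministic $\phi_i\ge0$. It shows that their joint Laplace functional is that of two independent Poisson processes. On $\Gamma$ we have $N^-\subseteq N\subseteq N^+$.

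Given $\mathcal G_\infty$ and on $\Gamma$, the set $N^+\setminus N$ is Poisson with intensity $(y_+-Y)\lambda_0$. So on $\Gamma$,
\[
\E[L^+(\lambda)\mid\mathcal G_\infty]=L(\lambda)\exp\int(q_\lambda\lambda_0-\lambda)(y_+-Y)\le L(\lambda).
\]
Integrating over $A$ gives the second inequality.

The first needs more care, because $Y$ may depend on the past of $N^-$. Let
\[
N'=\{T_i:\ V_iY_{T_i}>y_-(T_i),\ Y_{T_i}\le y_+(T_i)\}.
\]
This process has no point in common with $N^-$, and its exposure $(Y-y_-)_+\one_{\{Y\le y_+\}}$ is bounded. Let $\cE'$ be its exponential. On $\Gamma$ we have $N=N^-\cup N'$, and so $L(\lambda)\le L^-(\lambda)\cE'(q_\lambda)$. For deterministic $\phi\ge0$, the equality case of Lemma \ref{lem:exp} gives
\[
\E\big[\cE'(q_\lambda)e^{-\int\phi\,\d N^-}\big]=\exp\int(e^{-\phi}-1)\lambda_0y_-=\E\big[e^{-\int\phi\,\d N^-}\big].
\]
Thus $\cE'(q_\lambda)\cdot\P$ is a probability under which $N^-$ has the same law as under $\P$. Equivalently, $\E[\cE'(q_\lambda)\mid N^-]=1$. Hence $\E[\one_\Gamma L(\lambda)\mid N^-]\le L^-(\lambda)$, and we integrate over $A$.
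\end{proof}

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
This is the standard argument for Dol\'eans exponentials. Let $U_t$ be the product of the two exponentials, computed up to time $t$. As there are no common points,
\[
U_t=1+\sum_i\int_0^tU_{s-}(H_s^i-1)\,(\d N_s^i-Y_s^i\lambda_0(s)\,\d s).
\]
So $U$ is a non-negative local martingale, and Fatou's lemma gives $\E[U_{t-}]\le1$ and $\E[U_\infty]\le1$. Under the domination assumption it follows that $\E\int U_{s-}|H_s^i-1|Y_s^i\lambda_0(s)\,\d s<\infty$. Both integrals are then martingales of integrable variation, and $\E[U_\infty]=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
The range of $g$ and the case $s_0=s_1=0$ are clear. Otherwise put $\delta=(s_1-s_0)/3$ and $\eta=s-s_1$. With $p=s_0+\delta>0$ and $q=p+\delta>0$, we have $g=q/p$, $s_0=p-\delta$ and $s=q+\delta+\eta$. The left side of the inequality is
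\[
\frac\delta p(p-\delta)^2-\frac\delta q(q+\delta+\eta)^2=-5\delta^2-2\delta\eta+(g-1)\delta^2+(1/g-1)(\delta+\eta)^2 .
\]
Since $g-1\le1$ and $1/g-1\le1$, this is at most $-3\delta^2+\eta^2$. To conclude, use $(s-s_0)^2=(3\delta+\eta)^2\le12\delta^2+4\eta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Suppose that $\lambda=1+\epsilon$ on an interval whose count $\nu$ is Poisson with mean $s$. If $\epsilon\to0$ and $s\epsilon^2\to\infty$, this interval contributes
\begin{equation}\label{poi}
\nu\log(1+\epsilon)-s\epsilon=-(1+o_\P(1))\,s\epsilon^2/2
\end{equation}
to $\log L(\lambda)$. Write $I_1=[0,1/2)$ and $I_2=[1/2,1)$.

(a) Give equal mass to $\lambda_1=1+v_n\one_{I_1}\in B_{2,n}$ and $\lambda_2=1+\frac12\sqrt{K_n}\,v_n\one_{I_2}$. Let $Y=K_nn$ on $I_1$ and $Y=n$ on $I_2$. By \eqref{poi}, the two log-likelihoods are equivalent to $-K_nx/4$ and $-K_nx/16$. The posterior therefore concentrates on $\lambda_2$.

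(b) Split $\Omega$ into $m=\lceil v_n^{-2}\rceil$ equal cells. Choose a cell $I$ uniformly at time zero, and let $Y=nm\one_I$. Under the prior, choose a cell $I'$ uniformly and set $\lambda=1+v_n$ off $I'$. Split $I'$ into $n^3$ equal parts, and set $\lambda=1\pm1/2$ on them with independent fair signs. Every such $\lambda$ has $\KL(\lambda_0;\lambda)\vee E_2(\lambda_0;\lambda)\le4v_n^2$ and $d(\lambda,\lambda_0)\le2v_n$, so the conditions on the prior hold.

By \eqref{poi}, $Z(I'\ne I)\le\exp\{-(1/2+o_\P(1))x\}$. When $I'=I$, a part containing $j$ points contributes to the integrated likelihood the factor
\[
\tfrac12(3/2)^je^{-1/(2n^2)}+\tfrac12(1/2)^je^{1/(2n^2)} .
\]
This is at least $1$ if $j=0$, and at least $e^{-1/(2n^2)}$ otherwise. There are $O_\P(n)$ points, so $Z(I'=I)\ge(1-o_\P(1))/m$. The posterior concentrates on $\{I'=I\}$, where $n^{-1}\int|\lambda-\lambda_0|Y=1/2$.

(c) Let $Y=n\one_{I_1}$ and $\lambda_1=1+\epsilon_n\one_{I_1}+\one_{I_2}$. Take the prior on $\{\lambda_0,\lambda_1\}$ with odds $e^{n\epsilon_n^2}$ in favour of $\lambda_1$. Use the two singletons as the sets $C_i$, with radii $Jv_n$ and $\zeta/2$. Condition (i) holds. Condition (ii) follows from $e^{-n\psi(Jv_n)}+e^{n\epsilon_n^2/2-n\psi(\zeta/2)}\le e^{-\kappa x}$, which is true for large $J$ and $n$. By \eqref{poi}, the posterior log-odds of $\lambda_1$ are $(3/4+o_\P(1))n\epsilon_n^2\to\infty$.
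\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\pi_M$ be exponential and $\pi_1=(\pi'+\pi'')/2$. The measure $\pi'$ gives mass proportional to $e^{-4l}$ to the density
\[
1+l^{-1}(\one_{[0,1/4)}-\one_{[1/4,1/2)}),\qquad l=2,3,\dots
\]
Under $\pi''$, draw an integer $r\ge1$ with probability proportional to $\exp\{-\beta(2r)^{1/3}\}$, and then a uniform non-empty subset $S$ of $\{1,\dots,r\}$. The density is $1$ on $[0,1/2)$ and $1+(-1)^{\sum_{i\in S}\omega_i(t)}$ on $[1/2,1)$, where $\omega_i(t)$ is the $i$th binary digit of $2t-1$. Let $A$ be the set of intensities whose shape is of this second kind.

All these densities give mass $1/2$ to each half of $\Omega$. With $s=(\sigma_1+\sigma_2)n/2$, we thus have $Z(A^c)=W_sQ'/2$ and $Z(A)=W_sQ''/2$, where $Q'$ and $Q''$ are the averages of $\prod_{t\in N}\bar\lambda(t)$ under $\pi'$ and $\pi''$. Let $\nu_i=(1+o_\P(1))\sigma_in/2$ be the counts in the two halves. In view of \eqref{W} and $\beta>3$, both assertions follow from
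\begin{equation}\label{twoQ}
\log Q'=-(3+o_\P(1))(2\nu_1)^{1/3},\qquad\log Q''=-(\beta+o_\P(1))(2\nu_2)^{1/3}.
\end{equation}

Let $\Delta=O_\P(\nu_1^{1/2})$ be the difference between the counts in the first two quarters. For any $\eta\in(0,1)$, the log-likelihood of the $l$th density is
\[
\frac{\nu_1}2\log(1-l^{-2})+\frac\Delta2\log\frac{l+1}{l-1}\le-\frac{\nu_1}{2l^2}+\frac{2|\Delta|}l\le-(1-\eta)\frac{\nu_1}{2l^2}+\frac{2\Delta^2}{\eta\nu_1}.
\]
Since $\min_{l>0}\{4l+\nu_1/(2l^2)\}=3(2\nu_1)^{1/3}$ and $\sum_le^{-4\eta l}<\infty$, we get $\log Q'\le-3(1-\eta)(2\nu_1)^{1/3}+O_\P(1)$. The single term $l=\lceil(\nu_1/4)^{1/3}\rceil$ gives $\log Q'\ge-3(2\nu_1)^{1/3}-O_\P(\nu_1^{1/6})$. This proves the first half of \eqref{twoQ}.

The likelihood of $S$ is $2^{\nu_2}$ if its indicator vector satisfies $\nu_2$ homogeneous linear equations modulo $2$, one for each point in $[1/2,1)$, and is zero otherwise. For $r=\nu_2+1$ there is a non-zero solution, so the average likelihood given $r$ is at least $1/2$. Hence $Q''\gtrsim\exp\{-\beta(2\nu_2+2)^{1/3}\}$.

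Given $\nu_2$, a fixed non-empty $S$ is a solution with probability $2^{-\nu_2}$. So the values $r\le\nu_2-\sqrt{\nu_2}$ contribute nothing to $Q''$, except with conditional probability at most $2^{-\sqrt{\nu_2}}$. The contribution of the other values has conditional mean equal to their prior mass, which is $\exp\{-(\beta+o(1))(2\nu_2)^{1/3}\}$. Markov's inequality gives the second half of \eqref{twoQ}.
\end{proof}

\end{document}
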